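\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\TT}{\mathbb{T}}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\Regret}{Regret}

\title{Optimism with Kernels from a Single Cover:\\
A Short Proof of the KOVI Regret Bound}
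\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yang, Jin, Wang, Wang and Jordan bounded the regret of kernel optimistic
least-squares value iteration (KOVI) in terms of the information gain of the
kernel and the covering number of a class of value functions. Their argument
applies a self-normalized concentration inequality in a Hilbert space to each
element of a cover. We show that the cover makes this inequality unnecessary.
The weights of a ridge prediction are the values of a single function in the
reproducing kernel Hilbert space, and the given cover approximates that function
as well as the value functions. The scalar Azuma--Hoeffding inequality and a
union bound then yield the theorem, with its original constants and under a
slightly weaker hypothesis. The proof also avoids a norm estimate in the
original argument that does not hold in general.
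\end{abstract}

\section{Introduction}

Optimistic value iteration explores an unknown Markov decision process by fitting
each Bellman backup to past data and adding a bonus that dominates the error of
the fit. \citet{yang2020} analyzed this method when the fit is a ridge regression
in a reproducing kernel Hilbert space (RKHS). Their main theorem bounds the regret
over $T$ episodes of length $H$ by $5\beta H\sqrt{T\Gamma}$. Here $\Gamma$ is the
maximal information gain, and the bonus multiplier $\beta$ must be large in terms
of a covering number.

The difficulty lies in the error of the fit. Its random part is a weighted sum of
transition noises, and this sum fails to be a martingale for two reasons. The
value function in the regression target depends on all the data, and so do the
weights. The existing analysis uses a different tool for each dependence: a cover
for the value function, and a self-normalized inequality in the RKHS for the
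weights. This suggests a question.

\begin{center}
\emph{Can the cover in the hypothesis of the theorem remove both dependences?}
\end{center}

We show that it can. After normalization, the weights are the values, at the data
points, of one function in the unit ball of the RKHS. Up to a factor $H$, the
positive and negative parts of that function belong to the value function class,
with zero bonus. The iterates of the algorithm can be recovered from the same
class after shrinking them by $\sqrt T$. Three elements of one cover therefore
approximate the whole sum by an ordinary scalar martingale.

The resulting proof needs no feature operators and no vector-valued
concentration. The only concentration result that we quote is Hoeffding's lemma
for one bounded random variable. Table~\ref{tab:summary} lists what changes. The
rescaling also closes a gap in the original argument; see Remark~\ref{rem:gap}.

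\begin{table}[htbp]
\centering
\small
\begin{tabular}{lll}
\hline
step & \citet{yang2020} & this paper\\
\hline
formula for the ridge error & inverse covariance operators & reproducing property\\
data-dependent targets & one cover for each step $h$ & one cover in total\\
data-dependent weights & self-normalized inequality in an RKHS & the same cover\\
size of the ridge estimate & log-determinant estimate & comparison with zero\\
\hline
\end{tabular}
\caption{Ingredients of the confidence bound in the two proofs.}
\label{tab:summary}
\end{table}

\vskip5pt
\noindent{\bf Related Work.}
The analysis of \citet{yang2020} extends that of \citet{jin2020} for linear
models, with the inequality of \citet{chowdhury2017} in place of that of
\citet{abbasi2011}. \citet{vakili2023} refine the kernel argument, again by
combining a cover with an RKHS confidence bound for a fixed target. Covers of
value functions remain in use in recent work on related problems
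\citep{pavlovic2026,hu2026}.

Closest to our method are analyses of least squares that combine scalar
martingale bounds with a cover of the regression class. See \citet{russo2013}
for bandits, and \citet{wang2019} and \citet{wang2020} for optimistic value
iteration; see also \citet[Chapter~20]{lattimore2020} and \citet{foster2023}.
That general idea is theirs. Those results concern other algorithms and are
stated in terms of the dimension or entropy of a bounded regression class,
whereas KOVI minimizes over an entire RKHS. Our contribution is the observation
that the one cover already present in the KOVI theorem, at its prescribed radius
and accuracy, supplies every approximation that such an argument needs
(Lemma~\ref{lem:round}).

The other ingredients are known. Lemma~\ref{lem:weights} is a form of the
decomposition of the posterior variance in \citet[Proposition~1]{vakili2021}.
Bounding the rounding error of the target through the Euclidean norm of the
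weights is done in \citet{vakili2023}. The passage from a confidence bound to a
regret bound follows \citet{azar2017} and \citet{jin2020}, and the determinant
identity for the bonuses is that of \citet{srinivas2010}. We prove all of these
steps below.

\section{Background}

We write $[n]=\{1,\dots,n\}$. Logarithms are natural, and all functions under
consideration are measurable.

\subsection{Episodic Markov Decision Processes}

Let $\cS$ be a measurable state space, $\cA$ a finite action set, and
$\cZ=\cS\times\cA$. Each step $h\in[H]$ has a deterministic reward
$r_h\colon\cZ\to[0,1]$ and a transition kernel $\PP_h$. We write
$(\PP_hV)(z)=\int V(x')\,\PP_h(\mathrm{d}x'\mid z)$. The value functions of a
deterministic policy $\pi=(\pi_h)_{h\in[H]}$ and the optimal value functions
satisfy $V^\pi_{H+1}=V^\star_{H+1}=0$ and
\begin{equation}\label{eq:bellman}
V_h^\pi(x)=(r_h+\PP_hV^\pi_{h+1})(x,\pi_h(x)),\qquad
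V_h^\star(x)=\max_{a\in\cA}\,(r_h+\PP_hV^\star_{h+1})(x,a).
\end{equation}
They take values in $[0,H]$. The Bellman optimality operator is
$\TT_h^\star Q=r_h+\PP_h\bigl(\max_aQ(\cdot,a)\bigr)$.

In episode $t$, the environment selects a state $x_1^t$, possibly in view of the
past, and the agent follows a policy $\pi^t$. We set $a_h^t=\pi_h^t(x_h^t)$ and
$z_h^t=(x_h^t,a_h^t)$. Given the history through $z_h^t$, the state $x_{h+1}^t$
has law $\PP_h(\cdot\mid z_h^t)$. The regret is
\[
\Regret(T)=\sum_{t=1}^T\bigl[V_1^\star(x_1^t)-V_1^{\pi^t}(x_1^t)\bigr].
\]

\subsection{Reproducing Kernel Hilbert Space}

Let $\cH$ be an RKHS on $\cZ$ whose kernel satisfies $K(z,z)\le1$ for all $z$.
The reproducing property $f(z)=\langle f,K(z,\cdot)\rangle_\cH$ gives
$|f(z)|\le\|f\|_\cH\sqrt{K(z,z)}\le\|f\|_\cH$.

A \emph{data set} $\cD=(z_1,\dots,z_n)$ is a finite, possibly empty, list of
points of $\cZ$. Points may repeat, as they do in the data to which
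\citet{yang2020} apply their definitions. Let
$K_\cD=[K(z_i,z_j)]_{i,j\in[n]}$ and $k_\cD(z)=[K(z_i,z)]_{i\in[n]}$. For
$\lambda>0$, the bonus function and the maximal information gain are
\begin{align}
b_\cD(z)&=\lambda^{-1/2}\bigl[K(z,z)-k_\cD(z)^\top(K_\cD+\lambda I)^{-1}
k_\cD(z)\bigr]^{1/2},\label{eq:bonus}\\
\Gamma_K(T,\lambda)&=\sup_{|\cD|\le T}\tfrac12\log\det(I+K_\cD/\lambda).
\label{eq:gain}
\end{align}

\section{The Optimistic Least-Squares Value Iteration Algorithm}

We recall the KOVI algorithm, which has parameters $\lambda,\beta>0$. Let
$\clip_h(u)=\min\{\max\{u,0\},\,H-h+1\}$. Episode $t$ starts from
$Q_{H+1}^t=0$ and $V_{H+1}^t=0$. For $h=H,\dots,1$, the algorithm forms the data
set $\cD_h^t=(z_h^\tau)_{\tau<t}$, the bonus $b_h^t=b_{\cD_h^t}$, and the
responses $y_\tau=r_h(z_h^\tau)+V_{h+1}^t(x_{h+1}^\tau)\in[0,H]$. It then computes
\begin{gather}
\widehat Q_h^t=\operatorname*{argmin}_{f\in\cH}\Bigl\{\sum_{\tau<t}
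\bigl[y_\tau-f(z_h^\tau)\bigr]^2+\lambda\|f\|_\cH^2\Bigr\},\label{eq:ridge}\\
Q_h^t=\clip_h\bigl(\widehat Q_h^t+\beta b_h^t\bigr),\qquad
V_h^t=\max_{a\in\cA}Q_h^t(\cdot,a).\label{eq:update}
\end{gather}
The policy $\pi^t$ is greedy for $(Q_h^t)_{h\in[H]}$, with ties broken by a fixed
rule. With $\cD=\cD_h^t$, the minimizer in \eqref{eq:ridge} has the usual closed
form $\widehat Q_h^t(z)=k_\cD(z)^\top(K_\cD+\lambda I)^{-1}y$.

\section{Main Result}

The structural assumption is that of \citet[Assumption~4.1]{yang2020}.

\begin{assumption}\label{as:closure}
There is $R_Q>0$ such that $\TT_h^\star Q\in\cH$ and
$\|\TT_h^\star Q\|_\cH\le R_QH$ for every $h\in[H]$ and every
$Q\colon\cZ\to[0,H]$.
\end{assumption}

Their value function classes are
\[
\cQ_{\mathrm{ucb}}(h,R,B)=\bigl\{\clip_h(f+c\,b_\cD)\colon
\|f\|_\cH\le R,\ c\in[0,B],\ |\cD|\le T\bigr\}.
\]
As in their paper, $N_\infty(\epsilon;h,B)$ denotes the $\epsilon$-covering
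number of $\cQ_{\mathrm{ucb}}(h,R_T,B)$ in the supremum norm, where
$R_T=2H\sqrt{\Gamma_K(T,\lambda)}$. It will not matter whether the centers of a
cover are required to belong to the class.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as:closure} hold, let $\lambda=1+1/T$, and suppose that
$\beta>0$ satisfies
\begin{equation}\label{eq:beta}
8\log N_\infty(H/T;1,\beta)+16\log(2TH)+22+2R_Q^2\le(\beta/H)^2.
\end{equation}
Then, with probability at least $1-(T^2H^2)^{-1}$, KOVI satisfies
\[
\Regret(T)\le5\beta H\sqrt{T\,\Gamma_K(T,\lambda)}.
\]
\end{theorem}

Theorem~4.2 of \citet{yang2020} has the same conclusion. Its hypothesis has an
additional term $8\Gamma_K(T,\lambda)$ on the left of \eqref{eq:beta}, and is
imposed on $N_\infty(H/T;h,\beta)$ for every $h\in[H]$. Theorem~\ref{thm:main}
therefore implies it. We do not claim that the weaker hypothesis improves the
rates for particular kernels.

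\begin{remark}\label{rem:gap}
The original proof places $Q_h^t$ in $\cQ_{\mathrm{ucb}}(h,R_T,\beta)$ using the
estimate $\|\widehat Q_h^t\|_\cH\le R_T$ \citep[Lemma~C.1]{yang2020}. The proof of
that estimate loses a factor $\sqrt{t-1}$, and the estimate can fail. Take $H=1$,
a single state-action pair, $r_1=1$, and $K\equiv T^{-1/2}$.
Assumption~\ref{as:closure} holds with $R_Q=2T^{1/4}$. Since
$\widehat Q_1^T=(T-1)/(T-1+\lambda\sqrt T)$, we have
$\|\widehat Q_1^T\|_\cH\sim T^{1/4}$, whereas $R_T=O(\sqrt{\log T})$. Enlarging
$R_T$ would change the hypothesis of the theorem. We keep $R_T$ and rescale the
iterates instead.
\end{remark}

\section{Proof of the Main Result}

The argument has three steps. The second uses three short lemmas, which are
proved in Appendix~\ref{app:lemmas}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $\Gamma=\Gamma_K(T,\lambda)$, $N=N_\infty(H/T;1,\beta)$, and
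$L=\log(2THN)$.

\vskip5pt
\noindent{\bf Step I: Removing the trivial case.}
The regret never exceeds $TH$, so we may assume $T>25\beta^2\Gamma$.
Assumption~\ref{as:closure} with $Q\equiv H$ gives
$H\le(\TT_1^\star Q)(z)\le R_QH\sqrt{K(z,z)}$. Hence
$K(z,z)/\lambda\ge1/(2R_Q^2)\ge1/\beta^2$. Taking $T$ copies of $z$ in
\eqref{eq:gain}, we get
\[
2\Gamma\ge\log(1+T/\beta^2)>\log(1+25\Gamma).
\]
By concavity, $\log(1+25u)\ge u\log26\ge2u$ on $[0,1]$. Therefore
\begin{equation}\label{eq:regime}
\Gamma>1\qquad\text{and}\qquad T>25\beta^2\ge550+50R_Q^2.
\end{equation}

\vskip5pt
\noindent{\bf Step II: The confidence bound.}
We show that, with probability at least $1-(8T^2H^2)^{-1}$,
\begin{equation}\label{eq:conf}
\bigl|\widehat Q_h^t-(r_h+\PP_hV_{h+1}^t)\bigr|\le\beta b_h^t
\quad\text{on $\cZ$, for all $(t,h)\in[T]\times[H]$.}
\end{equation}
The first lemma expresses the error of a ridge prediction through one function
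$g$.

\begin{lemma}[Ridge Weights]\label{lem:weights}
For every data set $\cD=(z_1,\dots,z_n)$ and every $z\in\cZ$, there is $g\in\cH$
with $\sum_\tau g(z_\tau)^2+\lambda\|g\|_\cH^2\le1$ such that, for all
$y\in\RR^n$ and $f\in\cH$,
\[
k_\cD(z)^\top(K_\cD+\lambda I)^{-1}y-f(z)
=b_\cD(z)\Bigl\{\sum_{\tau}g(z_\tau)\bigl[y_\tau-f(z_\tau)\bigr]
-\lambda\langle g,f\rangle_\cH\Bigr\}.
\]
\end{lemma}

The second lemma rounds both $g$ and the value functions, using the same cover.

\begin{lemma}[Rounding]\label{lem:round}
If $\Gamma\ge1$, there are a nonrandom set $\cG$ of at most $N^2$ functions on
$\cZ$ and nonrandom sets $\cV_1,\dots,\cV_{H+1}$, each of at most $N$ functions
$\cS\to[0,H]$, with the following properties.
\begin{itemize}
\item[(i)] If $\|g\|_\cH\le1$, then $\|g-\tilde g\|_\infty\le2/T$ for some
$\tilde g\in\cG$.
\item[(ii)] On every trajectory, for all $t\in[T]$ and $h\in[H+1]$, we have
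$\|V_h^t-\tilde V\|_\infty\le H/\sqrt T$ for some $\tilde V\in\cV_h$.
\end{itemize}
\end{lemma}

The third is the inequality of \citet{hoeffding1963} and \citet{azuma1967}, in
its form for predictable ranges.

\begin{lemma}[Azuma--Hoeffding]\label{lem:azuma}
Let $X_1,\dots,X_n$ be martingale differences for a filtration $(\cF_i)$.
Suppose that, given $\cF_{i-1}$, the variable $X_i$ lies in an interval of
$\cF_{i-1}$-measurable length $c_i$. Then, for all $v,\ell>0$,
\[
\Pr\Bigl(\sum_ic_i^2\le v\ \text{ and }\ \sum_iX_i>\sqrt{v\ell/2}\Bigr)
\le e^{-\ell}.
\]
\end{lemma}

For $(t,h)\in[T]\times[H]$, consider the bilinear form
\[
S_h^t(g,V)=\sum_{\tau<t}g(z_h^\tau)
\bigl[V(x_{h+1}^\tau)-(\PP_hV)(z_h^\tau)\bigr].
\]
Fix $\tilde g\in\cG$ and $\tilde V\in\cV_{h+1}$. Given the history through
$z_h^\tau$, the $\tau$-th term of $S_h^t(\tilde g,\tilde V)$ has mean zero and
lies in an interval of length $H|\tilde g(z_h^\tau)|$. Apply
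Lemma~\ref{lem:azuma} with $v=4H^2/3$ and $\ell=3L$, and take a union bound over
the at most $THN^3$ choices of $(t,h,\tilde g,\tilde V)$. Outside an event of
probability at most $THN^3e^{-3L}=(8T^2H^2)^{-1}$, every choice satisfies
\begin{equation}\label{eq:event}
\sum_{\tau<t}\tilde g(z_h^\tau)^2\le4/3
\quad\Longrightarrow\quad S_h^t(\tilde g,\tilde V)\le H\sqrt{2L}.
\end{equation}

The rest of this step is deterministic. Assume \eqref{eq:event} and fix $t$, $h$
and $z$. Put $V=V_{h+1}^t$ and $f=r_h+\PP_hV=\TT_h^\star Q_{h+1}^t$, so that
$\|f\|_\cH\le R_QH$. Lemma~\ref{lem:weights} gives
\begin{equation}\label{eq:error}
\widehat Q_h^t(z)-f(z)=b_h^t(z)\bigl\{S_h^t(g,V)-\lambda\langle g,f\rangle_\cH\bigr\},
\end{equation}
where $\sum_{\tau<t}g(z_h^\tau)^2\le1$ and $\|g\|_\cH\le\lambda^{-1/2}\le1$. In
particular, $\lambda|\langle g,f\rangle_\cH|\le\sqrt\lambda\,R_QH$.

Round $(g,V)$ to $(\tilde g,\tilde V)$ by Lemma~\ref{lem:round}. The triangle
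inequality and $T>550$ give
$\sum_{\tau<t}\tilde g(z_h^\tau)^2\le(1+2/\sqrt T)^2\le4/3$, so \eqref{eq:event}
applies. Thus
\begin{align*}
S_h^t(g,V)&=S_h^t(\tilde g,\tilde V)+S_h^t(g-\tilde g,\tilde V)+S_h^t(g,V-\tilde V)\\
&\le H\sqrt{2L}+T\cdot\frac2T\cdot H+\sqrt T\cdot\frac{2H}{\sqrt T}
=H\bigl(\sqrt{2L}+4\bigr),
\end{align*}
where the third term uses $\sum_{\tau<t}|g(z_h^\tau)|\le\sqrt T$. The same
argument applies to $-g$. The expression in braces in \eqref{eq:error} is
therefore at most $H(\sqrt{2L}+4+\sqrt\lambda\,R_Q)$ in absolute value.

It remains to compare this with $\beta$. The Cauchy--Schwarz inequality gives
$(p+q+s)^2\le4p^2+4q^2+2s^2$, and hence
\[
\bigl(\sqrt{2L}+4+\sqrt\lambda\,R_Q\bigr)^2\le8L+64+2\lambda R_Q^2
\le8L+65+2R_Q^2\le(\beta/H)^2.
\]
The second inequality uses $2R_Q^2\le T$, from \eqref{eq:regime}. The third
follows from \eqref{eq:beta}, whose left side equals
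$8L+8\log(2TH)+22+2R_Q^2$, because $8\log(2TH)\ge8\log1100>43$. This proves
\eqref{eq:conf}.

\vskip5pt
\noindent{\bf Step III: From confidence to regret.}
Assume \eqref{eq:conf}. Since $r_h+\PP_hV_{h+1}^t$ takes values in $[0,H-h+1]$,
the update \eqref{eq:update} satisfies
\begin{equation}\label{eq:sandwich}
r_h+\PP_hV_{h+1}^t\le Q_h^t\le r_h+\PP_hV_{h+1}^t+2\beta b_h^t.
\end{equation}
The lower bound and \eqref{eq:bellman} give $V_h^t\ge V_h^\star$ by backward
induction on $h$. Define
\[
W_h^t=V_h^t-V_h^{\pi^t},\qquad
\zeta_h^t=(\PP_hW_{h+1}^t)(z_h^t)-W_{h+1}^t(x_{h+1}^t).
\]
As $\pi^t$ is greedy, $V_h^t(x_h^t)=Q_h^t(z_h^t)$. The upper bound in
\eqref{eq:sandwich} and \eqref{eq:bellman} then give
$W_h^t(x_h^t)\le W_{h+1}^t(x_{h+1}^t)+2\beta b_h^t(z_h^t)+\zeta_h^t$. Summing,
and using $W_{H+1}^t=0$, we obtain
\begin{equation}\label{eq:regret}
\Regret(T)\le\sum_tW_1^t(x_1^t)
\le2\beta\sum_{t,h}b_h^t(z_h^t)+\sum_{t,h}\zeta_h^t.
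\end{equation}

For the first sum, the Schur complement formula and \eqref{eq:bonus} show that
appending a point $z$ to $\cD$ multiplies $\det(I+K_\cD/\lambda)$ by
$1+b_\cD(z)^2$. So $\sum_t\log\bigl(1+b_h^t(z_h^t)^2\bigr)\le2\Gamma$ for each
$h$. Since $b_h^t\le1$ and $u\le2\log(1+u)$ on $[0,1]$, it follows that
$\sum_tb_h^t(z_h^t)^2\le4\Gamma$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:sumbonus}
2\beta\sum_{t,h}b_h^t(z_h^t)\le4\beta H\sqrt{T\Gamma}.
\end{equation}

For the second sum, note that $W_{h+1}^t$ is determined before episode $t$ and
takes values in $[-H,H]$, whether or not \eqref{eq:conf} holds. In chronological
order, the $\zeta_h^t$ are thus martingale differences with ranges of length
$2H$. Lemma~\ref{lem:azuma} with $v=4TH^3$ and $\ell=2\log(2TH)$ shows that,
outside an event of probability at most $(4T^2H^2)^{-1}$,
\begin{equation}\label{eq:summart}
\sum_{t,h}\zeta_h^t\le2H\sqrt{TH\log(2TH)}\le\beta H\sqrt{T\Gamma}.
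\end{equation}
Here we used $\beta\ge4H\sqrt{\log(2TH)}$ and $\Gamma>1$. The two exceptional
events have total probability less than $(T^2H^2)^{-1}$. Substituting
\eqref{eq:sumbonus} and \eqref{eq:summart} into \eqref{eq:regret} completes the
proof.
\end{proof}

\section{Conclusions}

The value function class of KOVI contains a truncated RKHS ball, so its cover can
round the ridge weights as well as the regression targets. This reduces the
regret theorem to scalar concentration, with no loss in the constants. We have
treated the general kernel theorem of \citet{yang2020}. Their estimates of
$\Gamma_K$ and $N_\infty$ under eigenvalue decay, and their extension to neural
networks, are separate results that we have neither used nor reproved.

\appendix

\section{Proofs of the Supporting Lemmas}\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lem:weights}}

\begin{proof}
Define the weight vector $w\in\RR^n$ and the function $u\in\cH$ by
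\[
w=(K_\cD+\lambda I)^{-1}k_\cD(z),\qquad
u=\lambda^{-1}\Bigl[K(z,\cdot)-\sum_\tau w_\tau K(z_\tau,\cdot)\Bigr].
\]
Since $k_\cD(z)-K_\cD w=\lambda w$, we have $u(z_\tau)=w_\tau$. By
\eqref{eq:bonus}, we also have $u(z)=b_\cD(z)^2$. The reproducing property now
gives
\begin{equation}\label{eq:reproduce}
f(z)=\sum_\tau u(z_\tau)f(z_\tau)+\lambda\langle u,f\rangle_\cH
\qquad\text{for all }f\in\cH.
\end{equation}
Taking $f=u$ shows that $\sum_\tau u(z_\tau)^2+\lambda\|u\|_\cH^2=b_\cD(z)^2$.
So $u=b_\cD(z)\,g$ for some $g$ with
$\sum_\tau g(z_\tau)^2+\lambda\|g\|_\cH^2\le1$; if $b_\cD(z)=0$, then $u=0$ and
we take $g=0$. Subtracting \eqref{eq:reproduce} from
$w^\top y=\sum_\tau u(z_\tau)y_\tau$ gives the claimed identity.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:round}}

\begin{proof}
Let $\cQ=\cQ_{\mathrm{ucb}}(1,R_T,\beta)$, and note that $R_T\ge H$. Fix an
$H/T$-cover $\cC$ of $\cQ$ with $N$ elements, and put
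\[
\cG=\bigl\{(U-U')/H\colon U,U'\in\cC\bigr\},\qquad
\cV_h=\Bigl\{\max_{a\in\cA}\clip_h\bigl(\sqrt T\,U(\cdot,a)\bigr)\colon U\in\cC\Bigr\}.
\]

(i) If $\|g\|_\cH\le1$, then $|g|\le1$, so $Hg=\clip_1(Hg)-\clip_1(-Hg)$. Both
functions on the right belong to $\cQ$, with bonus coefficient $c=0$. Replacing
each by a nearest element of $\cC$ changes $g$ by at most $2/T$.

(ii) For $h=H+1$ we have $V_{H+1}^t=0$ and $\cV_{H+1}=\{0\}$. Let $h\le H$ and
$F=\widehat Q_h^t+\beta b_h^t$. Comparing the minimizer in \eqref{eq:ridge} with
the zero function gives
$\|\widehat Q_h^t\|_\cH^2\le\lambda^{-1}\sum_{\tau<t}y_\tau^2\le TH^2$. Hence
$\clip_1(F/\sqrt T)$ belongs to $\cQ$, with $c=\beta/\sqrt T$, and lies within
$H/T$ of some $U\in\cC$. The function $\sqrt T\clip_1(F/\sqrt T)$ is the
truncation of $F$ to $[0,H\sqrt T]$, so
\[
Q_h^t=\clip_h(F)=\clip_h\bigl(\sqrt T\clip_1(F/\sqrt T)\bigr).
\]
Neither $\clip_h$ nor the maximum over actions increases distances in the
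supremum norm. The element of $\cV_h$ defined by $U$ is therefore within
$\sqrt T\cdot H/T=H/\sqrt T$ of $V_h^t$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:azuma}}

\begin{proof}
Hoeffding's lemma \citep{hoeffding1963} states that a mean-zero random variable
$X$ with values in an interval of length $c$ satisfies
$\EE e^{sX}\le e^{s^2c^2/8}$ for all $s\in\RR$. Applying it conditionally for
$i=n,\dots,1$ gives
\[
\EE\exp\Bigl(s\sum_iX_i-\frac{s^2}{8}\sum_ic_i^2\Bigr)\le1.
\]
Take $s=\sqrt{8\ell/v}$. On the event in the lemma, the exponent exceeds
$2\ell-\ell=\ell$. Markov's inequality gives the result.
\end{proof}

\end{document}
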